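# Jackknife Score Equations at the Edge of Solvability: Variance Divergence in Covariate-Adjusted Trials with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackknife score-based adjustment (JASA) estimates a treatment effect without bias and without sample splitting. With a logistic working model its predictions lie in $[0,1]$, so one might expect a variance of order $1/n$ whenever its score equations can be solved. We show that this is false. For $p$ Gaussian covariates with $p/n\to\alpha$, the equations are solvable up to a threshold $\alpha^*$. As $\alpha\uparrow\alpha^*$, the asymptotic variance grows like an explicit constant times $1/\{\sqrt{\alpha^*-\alpha}\,|\log(\alpha^*-\alpha)|\}$. The coverage of the usual Wald interval tends to zero, and JASA can fail to be $\sqrt n$-consistent although every equation is solved exactly. Its calibrated version can be less efficient than no adjustment by an arbitrarily large factor. In contrast, the standard leave-one-out estimator has bounded asymptotic variance all the way to its own threshold.

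**Keywords:** Randomized Clinical Trials, Covariate Adjustment, Logistic Regression, Jackknife, Phase Transition

## 1 Introduction

Adjusting for many baseline covariates in a randomized trial can introduce overfitting bias. Leave-one-out (LOO) prediction removes this bias [1,2], and linear calibration protects against a loss of efficiency in low dimensions [3]. Zhao et al. [4] recently proposed JASA and its calibrated version, JASA-cal. Unlike standard LOO, JASA deletes only the treatment and outcome of a unit, and keeps the covariates of all units in the score equation. They state asymptotic normality for $p=o(n^{2/3})$ and observe that the equations may have no solution when $p$ is large.

We ask what happens just before the solutions disappear. For a binary outcome, little seems able to go wrong: the estimator remains exactly unbiased, and large coefficients can only push predictions towards 0 or 1. For cross-fitting with a fixed number of folds, this reasoning does give a variance of order $1/n$ (Remark 2). Does the same hold for JASA?

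Several earlier results are close to this question. Lu et al. [5] treat linear adjustment with $p$ proportional to $n$, and Jiang et al. [6] find nonvanishing covariances between folds in that regime. Candès and Sur [7] locate the existence threshold of the logistic maximum likelihood estimator (MLE). Koriyama and Bellec [8] extend it to other losses that are bounded below, which the JASA loss is not.

The two closest papers concern prediction error. Park and Lee [9] obtain a variance correction for logistic regression with the same denominator as our $\Lambda_{tt}$ below, on compact subsets of the region where the MLE exists. Pintelas [10] interprets such denominators as amplification factors for cross-validation in linear models, and shows that they become critical for losses without curvature. To our knowledge, the variance of a jackknife estimator has not been determined at an existence threshold.

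### Main contributions

1. We find the exact rate and constant at which the variance of JASA diverges at its threshold (Proposition 3, our main result).
2. We deduce that Wald coverage, $\sqrt n$-consistency and the no-harm property of calibration can all fail while the equations are still solvable (Corollary 1 and Section 4.2).
3. We prove that standard LOO has no such divergence (Proposition 4).

Propositions 1 and 2, which give the threshold and the limit law below it, are preparatory. They adapt established methods: Gaussian comparison [11], variational arguments in $L^2$ [8], leave-one-out expansions [12,13], overlap equations for two fits [14], and Stein's method for Bernoulli variables [15].

### Notation

Let $g(u)=1/(1+e^{-u})$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable.

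For $\varepsilon>0$, the *soft clip* $\chi_\varepsilon:\mathbb R\to(0,1)$ is the inverse of $x\mapsto x+\varepsilon\operatorname{logit}x$. Its derivative is $w/(w+\varepsilon)$, where $w=\chi_\varepsilon(1-\chi_\varepsilon)$. We set $\chi_0(u)=\min\{u_+,1\}$ and $\chi_0'=1_{(0,1)}$.

### Organization

Section 2 describes the model and estimators. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Setup and the Estimators Under Comparison

The units $(X_i,Y_i(0),Y_i(1))$ are i.i.d. Independently of them, the $T_i$ are i.i.d. Bernoulli$(\pi_1)$, with $\pi_0=1-\pi_1\in(0,1)$. We observe $Y_i=Y_i(T_i)\in\{0,1\}$. Put $Z_i=(1,X_i^\top)^\top$, $\tau_t=EY(t)$ and $\tau=\tau_1-\tau_0$.

**Assumption 1.**

(i) $X\sim N(0,I_p)$ and $p/n\to\alpha>0$.

(ii) The pair $(Y(0),Y(1))$ depends on $X$ only through the vector $V$ of the first $k+1$ entries of $Z$. Both $k\ge0$ and the law of $(V,Y(0),Y(1))$ are fixed.

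(iii) $m_t(V)=E[Y(t)\mid V]$ lies in $(0,1)$ almost surely.

The estimators are affine invariant. The assumption therefore covers any nondegenerate Gaussian covariates acting through $k$ linear indices, and the logistic model may be misspecified.

For unit $i$ and arm $t$, JASA and standard LOO solve, respectively,
$$\sum_{l=1}^n Z_l\,g(Z_l^\top\beta)=\frac n{n-1}\sum_{j\ne i}Z_j\frac{1\{T_j=t\}Y_j}{\pi_t},\tag{1}$$
$$\sum_{j\ne i}1\{T_j=t\}Z_j\{Y_j-g(Z_j^\top\beta)\}=0.\tag{2}$$
The prediction is $\hat f_{ti}=g(Z_i^\top\beta)$, which we set to zero if there is no unique solution. The estimator is $\hat\tau=\hat\tau_1-\hat\tau_0$, where
$$\hat\tau_t=\frac1n\sum_{i=1}^n\Big\{\hat f_{ti}+\frac{1\{T_i=t\}}{\pi_t}(Y_i-\hat f_{ti})\Big\}.$$
Both methods are exactly unbiased.

JASA-cal replaces $\hat f_{ti}$ by the prediction from a least squares regression of $Y_i$ on $(1,\hat f_{0i},\hat f_{1i})$ in arm $t$. The variance estimator $\hat\sigma^2$ of [4] is the empirical variance of the $n$ summands of $\hat\tau$. As in the theory of [4], we use the true $\pi_t$.

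## 3 The Variance Near the Edge of Solvability

### 3.1 A limiting model for one unit

Let $G_0,G_1$ be jointly normal with mean zero, variance one and correlation $\varrho$, independent of $(V,T,Y(0),Y(1))$. The two methods correspond to the following choices.

| | $\omega_t$ | $y_t$ | $F_t(u)$ |
|---|---|---|---|
| JASA | $1$ | $1\{T=t\}Y(t)/\pi_t$ | $\chi_{\varepsilon_t}(u)$ |
| LOO | $1\{T=t\}$ | $1\{T=t\}Y(t)$ | $g(u/\varepsilon_t)$ |

For $b_t\in\mathbb R^{k+1}$, $s_t>0$ and $\varepsilon_t\ge0$ (with $\varepsilon_t>0$ for LOO), put $U_t=V^\top b_t+s_tG_t$ and
$$r_t=y_t-\omega_t\chi_{\varepsilon_t}(y_t+U_t),\quad h_t=\omega_t\chi'_{\varepsilon_t}(y_t+U_t),\quad f_t=F_t(U_t),\quad \dot f_t=F_t'(U_t).$$
Here $r_t$, $h_t$ and $f_t$ represent a unit's residual, leverage and jackknife prediction. Let $\Delta_t$ be the value of $r_t$ at $T=t$ minus its value at $T=1-t$. The parameters are determined by
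$$E[Vr_t]=0,\qquad Eh_t=\alpha,\qquad Er_t^2=\alpha s_t^2,\tag{3}$$
$$E[r_0r_1]=\alpha s_0s_1\varrho.\tag{4}$$

With $y_t$ as for JASA, let $\mathcal M_t$ be the set of $[0,1]$-valued functions $\mu$ of $(V,y_t,G_t)$ satisfying $E[V(y_t-\mu)]=0$. Define
$$\alpha_t^*=\sup_{\mu\in\mathcal M_t}\frac{(E[G_t\mu])^2}{E(y_t-\mu)^2},\qquad \alpha_t^{\rm loo}=\pi_t\min_bE\big[\{(1-2Y(t))(V^\top b+G_t)\}_+^2\big].\tag{5}$$
Put $\alpha^*=\min_t\alpha_t^*$ and $\alpha^{\rm loo}=\min_t\alpha_t^{\rm loo}$. The second expression in (5) is the Candès–Sur formula [7] for the MLE in arm $t$. Cauchy–Schwarz gives $\alpha_t^*\le1$, and the choice $\mu=m_t+m_t(1-m_t)\operatorname{sign}G_t$ gives $\alpha_t^*>0$.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) With probability tending to one, all $n$ equations (1) for arm $t$ are solvable if $\alpha<\alpha_t^*$, and none is solvable if $\alpha>\alpha_t^*$.*

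*(ii) For JASA and $0<\alpha\le\alpha_t^*$, system (3) has a unique solution, and $\varepsilon_t=0$ exactly when $\alpha=\alpha_t^*$. For $\alpha\le\alpha^*$, equation (4) has a unique root, at which $|\varrho|<1$ and $E[h_1(1-h_0)]>0$. These solutions are continuous in $\alpha$.*

*(iii) For LOO and $\alpha<\alpha^{\rm loo}$, system (3)–(4) has a unique solution, and $\varrho=0$.*

To state the limit law, put $R=Y(1)/\pi_1+Y(0)/\pi_0$ and $a=R-\bar\gamma-\gamma_0f_0-\gamma_1f_1$. For JASA and LOO, take $\bar\gamma=0$ and $\gamma_t=1/\pi_t$. For JASA-cal, take the coefficients minimizing $Ea^2$, which are unique because $|\varrho|<1$. Finally, let
$$\sigma_{\rm IF}^2=\operatorname{var}\{Y(1)-Y(0)\}+\pi_0\pi_1Ea^2,\qquad \Lambda_{tt'}=\frac{E[\dot f_t\Delta_{t'}]\;E[\dot f_{t'}\Delta_t]}{E[h_t(1-h_{t'})]}.$$

**Proposition 2.** *Let Assumption 1 hold, with $\alpha<\alpha^*$ for JASA and JASA-cal, and $\alpha<\alpha^{\rm loo}$ for LOO. Then $\sqrt n(\hat\tau-\tau)\to_d N(0,\sigma^2(\alpha))$, where*
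$$\sigma^2(\alpha)=\sigma^2_{\rm IF}+(\pi_0\pi_1)^2\big(\gamma_0^2\Lambda_{00}+\gamma_1^2\Lambda_{11}-2\gamma_0\gamma_1\Lambda_{01}\big),\tag{6}$$
*whereas $\hat\sigma^2\to_P\sigma^2_{\rm IF}$. For JASA and LOO, also $n\operatorname{var}(\hat\tau)\to\sigma^2(\alpha)$.*

### 3.2 Divergence for JASA and JASA-cal

Evaluate the JASA model at $\alpha=\alpha_t^*$. Let $B_t=\{0<y_t+U_t<1\}$, and let $\phi_t$ be the density of $y_t+U_t$. Among the variables
$$1_{B_t}\{V^\top d-\operatorname{logit}(y_t+U_t)\}+d_0\,1_{B_t^c}\,r_t,\qquad d\in\mathbb R^{k+1},\ d_0\in\mathbb R,$$
exactly one is orthogonal in $L^2$ to $V$ and $r_t$, as shown in the proof. Call it $\Xi_t$, and set
$$K_t=\frac{2\|\Xi_t\|}{s_t\{\phi_t(0)+\phi_t(1)\}}\Big(E\big[Y(t)(\pi_t^{-1}-1+U_t)\,1\{0<U_t<1\}\big]\Big)^2.$$

**Proposition 3.** *Under Assumption 1, $0<K_t<\infty$. For both JASA and JASA-cal,*
$$\lim_{\alpha\uparrow\alpha^*}\ \sqrt{\alpha^*-\alpha}\,\log\Big(\frac1{\alpha^*-\alpha}\Big)\,\sigma^2(\alpha)=(\pi_0\pi_1)^2\sum_{t:\,\alpha_t^*=\alpha^*}\gamma_t^2K_t,$$
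*with $\gamma_t$ evaluated at $\alpha^*$. In particular, the variance of JASA diverges for every outcome model and every allocation ratio.*

**Corollary 1.** *The following hold for JASA, and for JASA-cal whenever the limit above is positive.*

*(i) The limiting coverage of $\hat\tau\pm1.96\,\hat\sigma/\sqrt n$ tends to zero as $\alpha\uparrow\alpha^*$.*

*(ii) There is a sequence $p_n$ with $p_n/n\to\alpha^*$ along which all $2n$ equations (1) are solvable with probability tending to one, and yet $\sqrt n|\hat\tau-\tau|\to\infty$ in probability.*

### 3.3 No divergence for standard leave-one-out

**Proposition 4.** *Under Assumption 1, the asymptotic variance of standard LOO is bounded on $[\alpha_0,\alpha^{\rm loo})$ for every $\alpha_0\in(0,\alpha^{\rm loo})$.*

**Remark 1.** Near the JASA threshold, almost every leverage approaches 0 or 1, so the denominator of $\Lambda_{tt}$ vanishes. What separates the two methods is the numerator. JASA keeps $Z_i$ in the $i$th equation, so its prediction tends to $\chi_0(U_t)$. This has slope one on $\{0<U_t<1\}$, where $\Delta_t\ge(\pi_t^{-1}-1)Y(t)$. The LOO prediction $g(U_t/\varepsilon_t)$ is sensitive only near $U_t=0$, where its residual is small.

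**Remark 2.** Cross-fitting with $M$ folds and any predictions in $[0,1]$ satisfies $n\operatorname{var}(\hat\tau)\le1+M/(\pi_0\pi_1)$. Indeed, in representation (A6) below we have $|\hat a_i|\le1/(\pi_0\pi_1)$, and the terms within a fold are uncorrelated. Cauchy–Schwarz across folds gives the bound. By avoiding sample splitting, JASA gives up this guarantee.

## 4 Illustration in Two Concrete Trials

### 4.1 Common events

The critical dimension can be small. Every $\mu\in\mathcal M_t$ has mean $\tau_t$, so $|E[G_t\mu]|\le\varphi(\Phi^{-1}(\tau_t))$. Moreover, $\operatorname{cov}(y_t-\mu,1\{y_t>0\})\ge(1-\pi_t)\tau_t$. Cauchy–Schwarz therefore gives
$$\alpha_t^*\le\frac{\pi_t(1-\pi_t\tau_t)}{(1-\pi_t)^2\tau_t}\,\varphi(\Phi^{-1}(\tau_t))^2.$$
With equal allocation and event rate $0.9$ in both arms, this yields $\alpha^*<0.038$ whatever the outcome regression. If the covariates are nonprognostic, (5) gives $\alpha^{\rm loo}\approx0.13$. JASA then diverges at less than a third of the dimension that standard LOO can handle.

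### 4.2 Calibration with a prognostic covariate

Let $\pi_1=1/2$ and $V=(1,x)^\top$, and let $m_0=m_1=m$ be strictly increasing in $x$.

At $\alpha^*$, the coefficient of $x$ in $U_t$ is nonzero. Otherwise $r_t$ would be a function of $(y_t,G_t)$ that is strictly larger at $y_t=2$ than at $y_t=0$, giving $E[xr_t]>0$ and contradicting (3).

Hence $E[f_t\mid x]$ is strictly monotone, and $\operatorname{cov}(R,f_t)=4\operatorname{cov}(m,f_t)\ne0$. By symmetry, $\gamma_0=\gamma_1\neq0$. Proposition 3 shows that the asymptotic variance of JASA-cal exceeds that of the unadjusted estimator by an unbounded factor.

## 5 Conclusions

Exact unbiasedness, bounded predictions and solvable score equations do not together control the variance of JASA. Standard LOO and cross-fitting do not share this divergence.

Our results concern Gaussian covariates, known $\pi_t$ and exact solutions of (1). They do not contradict the statements in [4] for $p=o(n^{2/3})$, and they do not cover the constrained fits used there when (1) is unsolvable. The limit $n\to\infty$ is taken first and the divergence is slow, so it may be hard to see at ordinary trial sizes; we report no simulations. The order of the variance at $p=\lfloor\alpha^*n\rfloor$ remains open.

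## Appendix A: Auxiliary Lemmas

We omit $t$ when only one arm is involved. The constants $c,C>0$ may change from line to line. In finite samples, the JASA response $y_j$ carries the extra factor $n/(n-1)$, whose effect is absorbed by the error terms below.

Define
$$L(\beta)=\sum_j\{\omega_j\log(1+e^{Z_j^\top\beta})-y_jZ_j^\top\beta\}.$$
Both (1) and (2) are the equation $\nabla L=0$ with $T_i$ set to $1-t$. Write the design matrix as $\mathbb Z=(\mathbb V,\mathbb G)$, where $\mathbb G$ is standard Gaussian and independent of $\mathbb V$, the treatments and the outcomes.

We use Gordon's inequality in the form given in [11]. For compact ranges of $x$ and $z$, continuous $\psi$, and independent standard Gaussian vectors $\mathbf G,\mathbf H$,
$$P\Big\{\min_x\max_z\,[z^\top\mathbb Gx+\psi(x,z)]<u\Big\}\le2P\Big\{\min_x\max_z\,[|x|\mathbf G^\top z+|z|\mathbf H^\top x+\psi(x,z)]\le u\Big\}.$$

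### A.1 Bounded fits

**Lemma 1.** *Let $\alpha<\alpha_t^*$ for JASA, or $\alpha<\alpha_t^{\rm loo}$ for LOO. With probability at least $1-Ce^{-cn}$, we have $\|\mathbb Z\|_{\rm op}\le C\sqrt n$, $L(\beta)\ge cn|\beta|$ for all $\beta$, and $\nabla^2L\succeq c_MnI$ on each ball $|\beta|\le M$.*

*Proof.* The first bound is standard.

For JASA, $L(\beta)\ge\max(-r^\top\mathbb Z\beta)$, the maximum being over $r\in y-[0,1]^n$. This lower bound is homogeneous and $Cn$-Lipschitz in $\beta=(b,x)$. By a finite net, it suffices to bound it for fixed $b$, uniformly over $|x|=s$, where $|b|^2+s^2=1$. Gordon's inequality reduces the task to finding one admissible $r$ with
$$-r^\top\mathbb Vb-s(\mathbf G^\top r+|r||\mathbf H|)\ge cn.$$

Choose $\mu_0\in\mathcal M$ with $E[G\mu_0]>\sqrt\alpha\|y-\mu_0\|$. Take $r=y-\mu$ unit by unit, where $\mu=(1-\delta)\mu_0+\delta1\{V^\top b>0\}$. The left side divided by $n$ concentrates exponentially around
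$$\delta E[(V^\top b)_+-mV^\top b]+s\{E[G\mu]-\sqrt\alpha\|y-\mu\|\}.$$
The first expectation is at least $c|b|$ because $0<m<1$. For small $\delta$, the expression in braces is at least $c$, uniformly in $b$.

For LOO, work within the arm, so that $\alpha$ becomes $\alpha/\pi_t$. Let $b^\circ$ attain the minimum in (5), and put $r^\circ=(2Y-1)\{(1-2Y)(V^\top b^\circ+G)\}_+$. The first-order condition gives $E[Vr^\circ]=0$ and $-E[Gr^\circ]=\|r^\circ\|^2>\sqrt{\alpha/\pi_t}\,\|r^\circ\|$. The same calculation therefore works with $r^\circ+\delta(Y-1\{V^\top b>0\})$. Truncating this variable at a large level and dividing by that level makes it admissible and preserves a positive lower bound.

The Hessian argument follows [13]. If $|\beta|\le M$, at most $\delta n$ rows have $|Z_j^\top\beta|>CM/\sqrt\delta$. For small $\delta$, deleting any $\delta n$ of the rows with $\omega_j=1$ leaves a matrix with least singular value at least $c\sqrt n$. This follows from the Gaussian singular value tail bound and a union bound, after projecting out the intercept. On the remaining rows, $g'$ is bounded below. ∎

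### A.2 The limiting equations

For LOO, conditioning on $T=t$ turns (3) into the same system with $\omega=1$, $y=Y(t)$ and level $\alpha/\pi_t$. We may thus take $\omega=1$ in this subsection.

For a solution of (3), put $\mu=y-r$ and $N=U+r$. If $\varepsilon>0$, then $N=\varepsilon\operatorname{logit}\mu$. If $\varepsilon=0$, then $N(\mu'-\mu)\le0$ for every $\mu'\in[0,1]$.

Gaussian integration by parts gives $E[G\mu]=s\alpha$, and hence $E[Nr]=0$. For any $\mu'\in\mathcal M$ and $r'=y-\mu'$, it follows that
$$E[N(\mu'-\mu)]=sE[G\mu']-E[rr'].\tag{A1}$$
If $\mu'$ comes from a solution at level $\alpha'$, this becomes
$$E[N(\mu'-\mu)]=\tfrac12ss'\{\alpha'-\alpha+\|r/s-r'/s'\|^2\}.\tag{A2}$$

**Lemma 2.** *(a) At each level there is at most one solution with $\varepsilon>0$. Solutions at levels $\alpha\ge\alpha_0>0$ have bounded $(b,s,\varepsilon)$.*

*(b) For JASA, the latter solutions form a compact set. A solution with $\varepsilon>0$ has $\alpha<\alpha_t^*$. A solution with $\varepsilon=0$ has $\alpha=\alpha^*_t$ and is unique.*

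*Proof.* (a) For two such solutions, (A2) gives $E[(\mu'-\mu)\operatorname{logit}\mu]\ge0$, and likewise with their roles exchanged. Adding the inequalities gives $\mu=\mu'$, so $s=s'$ and $(\varepsilon-\varepsilon')\operatorname{logit}\mu=V^\top(b-b')$. Since $\mu$ is strictly increasing in $G$, the parameters agree.

The relations $\alpha s^2=Er^2$ and $h\le1/(4\varepsilon)$ bound $s$ and $\varepsilon$. Suppose $|b|\to\infty$ with $b/|b|\to v$. Then $\mu\to1\{V^\top v>0\}$, and $E[Vr]=0$ yields $E[(V^\top v)_+-mV^\top v]=0$, which is impossible.

(b) Since $r\ge1/\pi_t-1$ on $\{y>0\}$, the parameter $s$ is bounded below. After replacing $Eh=\alpha$ by $E[G\mu]=s\alpha$, the equations are continuous in all parameters. This proves compactness. Also $\mu\in\mathcal M$ has ratio $\alpha$ in (5), so $\alpha\le\alpha_t^*$.

Suppose $\varepsilon>0$. Put $w=\mu(1-\mu)$ and
$$\zeta=w\{\mu-E[w\mu\mid V,y]/E[w\mid V,y]\}.$$
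Then $\mu'=\mu+\delta\zeta\in\mathcal M$ for $0<\delta<1$, and $E[N\zeta]>0$ because $N$ increases strictly with $\mu$. Since $E[rr']\ge\|r\|\|r'\|-\delta^2/2$, identity (A1) gives $E[G\mu']>\sqrt\alpha\|r'\|$ for small $\delta$. Thus $\alpha<\alpha_t^*$.

Suppose $\varepsilon=0$. Then (A1) gives $E[G\mu']\le\sqrt\alpha\|r'\|$ throughout $\mathcal M$, so $\alpha=\alpha_t^*$. For two such solutions, (A2) gives $r/s=r'/s'$. Both $r$ and $r'$ have essential infimum $-1$, so $s=s'$, $\mu=\mu'$ and $b=b'$. ∎

### A.3 Deleting a few units

Assume that $\alpha$ is below the thresholds of the arms considered. Write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if for all $\delta,D>0$ we eventually have $P(|\xi|>n^\delta a_n)\le n^{-D}$. Quantities defined through a fit are given fixed values outside the event of Lemma 1. They then have polynomially bounded moments, so $\prec$ bounds pass to expectations up to a factor $n^{o(1)}$.

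Fix a set $I$ of at most four units. Let $\mathcal G$ be the $\sigma$-field generated by the other units, and let $L_I$ be their loss. By Lemma 1, for $z$ in a fixed ball of $\mathbb R^I$ and $\max_{i\in I}|Z_i|\le C\sqrt n$, the equation
$$\nabla L_I(\beta(z))=\sum_{i\in I}z_iZ_i$$
has a bounded solution. The Hessian $A(z)$ there has eigenvalues in $[cn,Cn]$. Put $A=A(0)$ and
$$\eta_i(z)=Z_i^\top\beta(z),\qquad q_{ij}=\partial_j\eta_i(0)=Z_i^\top A^{-1}Z_j,\qquad q_{ijl}=\partial_j\partial_l\eta_i(0).$$
Define coefficients with four indices similarly. All are symmetric, because $\eta$ is the gradient of $z\mapsto L_I^*(\sum z_iZ_i)$, where $L_I^*$ is the convex conjugate.

Set $\varepsilon=1/\operatorname{tr}A^{-1}$ and $U_i=\varepsilon\eta_i(0)$. Given $\mathcal G$, the records $O_i=(V_i,T_i,Y_i(0),Y_i(1),U_{0i},U_{1i})$, $i\in I$, are independent copies of the model of Section 3.1. Their parameter $\theta_I$ consists of the $\varepsilon_t$, the first $k+1$ coordinates of the vectors $\varepsilon_t\beta_t(0)$, and the Gram matrix of their remaining coordinates. It lies in a compact set on which $\varepsilon_t\ge c$. Let $r_i,h_i,f_i,\dot f_i,\Delta_i$ be the corresponding functions of $O_i$.

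For the full sample, let $\hat\beta$ minimize $L$, with Hessian $\hat A=\sum_j\hat w_jZ_jZ_j^\top$ and residuals $\hat r_j=y_j-\omega_jg(Z_j^\top\hat\beta)$. Put
$$\hat\theta=\theta_\emptyset,\qquad Q=\mathbb Z\hat A^{-1}\mathbb Z^\top,\qquad \hat\kappa_{tt'}=n\operatorname{tr}(\hat A_t^{-1}\hat A_{t'}^{-1}).$$

Let $D_j$ denote the value at $T_j=1$ minus the value at $T_j=0$. Let $\Pi$ project onto the span of the first $k+1$ coordinate vectors and $\beta_0(0),\beta_1(0)$. Finally, let $E_i$ integrate over $(1-\Pi)Z_i$. Given $\mathcal G$, this vector is centered Gaussian and independent of the records.

**Lemma 3.** *For distinct $i,j,l\in I$, and simultaneously for all assignments of the units in $I$, the following hold.*

*(a) The quantities $\hat f_i-f_i$, $\hat r_i-r_i$, $\varepsilon Z_i^\top\hat\beta-U_i-r_i$, $Q_{ii}-(1-h_i)/\varepsilon$, $\hat w_i(1-h_i)-\varepsilon h_i$, $\hat\theta-\theta_I$ and $q_{ij}$ are $O_\prec(n^{-1/2})$. Also $q_{ijl}\prec n^{-1}$.*

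*(b) Up to $O_\prec(n^{-1})$, we have $Q_{ij}=(1-h_i)(1-h_j)q_{ij}$ and $D_j\hat f_i=(2t-1)\varepsilon\dot f_i\Delta_jq_{ij}$.*

*(c) Up to $O_\prec(n^{-3/2})$, $D_jD_l\hat f_i$ is a linear combination of $q_{ijl}$, $q_{ij}q_{il}$, $q_{ij}q_{jl}$ and $q_{il}q_{jl}$. Its coefficients are bounded functions of the records and $\theta_I$.*

*(d) We have $E_iq_{ij}\prec n^{-1}$. The quantities $E_iq_{ijl}$, $E_i[q_{t,ij}q_{t',il}]$ and $E_i[q_{t,ij}q_{t',ij}]-\hat\kappa_{tt'}/n$ are $O_\prec(n^{-3/2})$.*

*Proof.* **Step 1: derivative bounds.** Let $e(z)=\mathbb Z_{-I}\beta(z)$. For a partial derivative $\partial^d$ of order $d\ge2$, put $S_d=\omega\{\partial^dg(e)-g'(e)\partial^de\}$, with products taken entrywise. Then
$$\partial_i\beta=A(z)^{-1}Z_i,\qquad \partial^d\beta=-A(z)^{-1}\mathbb Z_{-I}^\top S_d,\qquad\partial^d\eta_i=-(\partial_ie)^\top S_d.$$
It follows that $|\partial_ie|\le C$ and $|\partial_j\partial_ie|\le C|\partial_ie|_\infty$.

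At $z=0$, the entries of $\partial_ie$ are conditionally Gaussian, with means and standard deviations $O(n^{-1/2})$. Grönwall's inequality along rays gives $\sup_z|\partial_ie|_\infty\prec n^{-1/2}$.

The chain rule now gives, successively and uniformly in $z$,
$$|S_2|+|\partial^2e|\prec n^{-1/2},\qquad |S_3|+|\partial^3e|\prec n^{-1},\qquad |S_4|_1\prec n^{-1}.$$
For the last bound, $S_4$ is a sum of bounded multiples of $\partial e\,\partial^3e$, $(\partial^2e)^2$, $(\partial e)^2\partial^2e$ and $(\partial e)^4$. Consequently $|\partial^d\beta|\prec n^{-d/2}$ for $d\le3$, and $\partial^d\eta_i\prec n^{(1-d)/2}$ for $1\le d\le4$.

If an index $i$ occurs exactly once in a coefficient $q$ with $d+1\le4$ indices, that coefficient equals $Z_i^\top\partial^d\beta(0)$ with independent factors. It is then $O_\prec(n^{-d/2})$. Concentration of Gaussian quadratic forms also gives $q_{ii}=1/\varepsilon+O_\prec(n^{-1/2})$.

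**Step 2: Taylor expansion.** These bounds yield
$$\varepsilon\eta_i(z)=U_i+z_i+\varepsilon P_i(z)+O_\prec(n^{-3/2}),\tag{A3}$$
$$P_i(z)=p_i(z_i)+\sum_{j\ne i}\{q_{ij}z_j+p_{ij}(z_i,z_j)\}+\sum_{j<l;\ j,l\ne i}q_{ijl}z_jz_l.$$
Here $p_i$ and $p_{ij}$ are polynomials with coefficients $O_\prec(n^{-1/2})$ and $O_\prec(n^{-1})$, respectively. No coefficient depends on the assignments in $I$.

The full fit is $\hat\beta=\beta(\hat r_I)$. By (A3) and the definition of $\chi_\varepsilon$,
$$\hat r_i=y_i-\omega_i\chi_\varepsilon(y_i+U_i+x_i),\qquad x_i=\varepsilon P_i(\hat r_I)+O_\prec(n^{-3/2}).$$
Moreover, $\hat f_i=F(U_i+x_i)$ when $T_i=1-t$. The derivatives of $\chi_\varepsilon$ and $F$ are bounded. Substituting $\hat r_j=r_j-\varepsilon h_jP_j(r_I)+O_\prec(n^{-1})$ gives
$$x_i=\varepsilon P_i(r_I)-\varepsilon^2\sum_{j\in I}\partial_jP_i(r_I)\,h_j\,P_j(r_I)+O_\prec(n^{-3/2}).$$
Now expand $F(U_i+x_i)$ to second order. The pair $(r_j,h_j)$ depends on the assignments in $I$ only through $T_j$. Taking one or two differences proves all the assertions about $\hat f_i$. The same displays prove those about $\hat r_i$, $Z_i^\top\hat\beta$ and $\hat w_i$.

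**Step 3: inverse Hessians.** By Step 1, the Jacobian $J=\nabla\eta(\hat r_I)$ satisfies $J_{ii}=1/\varepsilon+O_\prec(n^{-1/2})$ and $J_{ij}=q_{ij}+O_\prec(n^{-1})$. Woodbury's identity gives $Q_{II}=\{1+J\operatorname{diag}(\hat w_I)\}^{-1}J$. Expanding it proves the assertions about $Q$.

We also have $|\hat\beta-\beta(0)|\le Cn^{-1/2}$ and $\|A(\hat r_I)-A\|_{\rm op}\prec n^{1/2}$, while $\hat A-A(\hat r_I)$ has rank at most four. Hence both $\hat\theta-\theta_I$ and $\hat\kappa_{tt'}-n\operatorname{tr}(A_t^{-1}A_{t'}^{-1})$ are $O_\prec(n^{-1/2})$.

**Step 4: proof of (d).** In $q_{ij}$ and $q_{ijl}$, the operator $E_i$ replaces $Z_i$ by $\Pi Z_i$, and $|\Pi Z_i|\prec1$. By the formulas in Step 1, the results are linear forms in $Z_j$ with independent coefficient vectors, of norms $O_\prec(n^{-1})$ and $O_\prec(n^{-3/2})$ respectively.

Finally, also allowing $l=j$,
$$E_i[q_{t,ij}q_{t',il}]=Z_j^\top A_t^{-1}(1-\Pi)A_{t'}^{-1}Z_l+O_\prec(n^{-2}).$$
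The matrix has Frobenius norm $O(n^{-3/2})$ and $\Pi$ has bounded rank. Concentration of Gaussian bilinear and quadratic forms completes the proof. ∎

**Lemma 4.** *Let the statistics $H_i$ and $H_{ij}$ be equivariant under relabeling of units. Let $\psi,\psi'$ be continuous functions of a record and its parameter, with polynomial growth. Suppose that for every $I$ as above and distinct $i,j\in I$,*
$$H_i=\psi(O_i)+O_\prec(n^{-1/2}),\qquad H_{ij}=q_{t,ij}q_{t',ij}\psi(O_i)\psi'(O_j)+O_\prec(n^{-3/2}).$$
*Then, respectively, in $L^2$,*
$$\frac1n\sum_iH_i-E_{\hat\theta}\psi\to0,\qquad \frac1n\sum_{i\ne j}H_{ij}-\hat\kappa_{tt'}\,E_{\hat\theta}\psi\,E_{\hat\theta}\psi'\to0.$$

*Proof.* The two expressions are averages, over units and over ordered pairs, of terms that are $O_\prec(1)$. When they are squared, products with overlapping indices form a fraction $O(1/n)$ of all products.

For a product with disjoint indices, take $I$ to be their union. By Lemma 3 and its Step 3, we may replace $\hat\theta$ and $\hat\kappa$ by their $\mathcal G$-measurable versions. The leading parts of the two factors are then conditionally independent. Their conditional means tend to zero in $L^2$, by Lemma 3(d) in the second case. ∎

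## Appendix B: Proofs of the Results in Section 3

### B.1 Proof of Proposition 1

Solvability below the threshold follows from Lemma 1, since changing $T_i$ in JASA changes $L(\beta)$ by at most $C\sqrt n|\beta|$.

The full fit satisfies
$$\sum_iV_i\hat r_{ti}=0,\qquad\sum_i\hat w_{ti}Q_{t,ii}=p+1,\qquad\sum_i\hat r_{ti}Z_i^\top\hat\beta_{t'}=0.$$
By Lemmas 3 and 4, the quantities $E[Vr_t]$, $Eh_t-\alpha$ and $E[r_t(U_{t'}+r_{t'})]$, evaluated at $\hat\theta$, tend to zero in probability. Gaussian integration by parts shows that their vanishing is equivalent to (3)–(4). Here $s_t>0$ because $Er_t^2>0$.

Since $\hat\theta$ lies in a compact set with $\varepsilon_t\ge c$, a solution with $\varepsilon_t>0$ exists, and $\hat\theta$ approaches the set of such solutions. The argument also applies to one arm alone. Lemma 2 gives uniqueness for (3). For JASA it also gives existence at $\alpha_t^*$ and continuity, by compactness. For LOO, $r_0r_1=0$, so $\varrho=0$.

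Next consider (4) for JASA. On $(-1,1)$, Gaussian interpolation gives
$$\frac{d}{d\varrho}\{E[r_0r_1]-\alpha s_0s_1\varrho\}=-s_0s_1E[h_1(1-h_0)]=-s_0s_1E[h_0(1-h_1)].$$
If this vanished, we would have $h_0=h_1\in\{0,1\}$ almost surely, and so $\varepsilon_1=0$. But on $\{T=1,\ 0<U_1<1\}$, changing $Y(1)$ would then change $h_1$ and not $h_0$. The derivative is therefore negative.

Similarly, $r_0$ and $r_1$ are not proportional, so $|E[r_0r_1]|<\alpha s_0s_1$. Hence (4) has a unique root, which is interior and continuous in $\alpha$. This proves (ii) and (iii). It also shows that, below the thresholds,
$$\hat\theta\to_P\theta,\quad\text{the solution of (3)–(4)}.\tag{A4}$$

Finally, let $\alpha>\alpha_t^*$, and take $(b,s)$ from the solution at $\alpha_t^*$. Apply Gordon's inequality to
$$\min_{r\in y-[0,1]^n}\ \max_{|x|=s}\ r^\top(\mathbb Vb+\mathbb Gx).$$
With $\mathbf U=\mathbb Vb+s\mathbf G$, the comparison value is $\min_r(\mathbf U^\top r+s|\mathbf H||r|)$. Put $r^*=y-\chi_0(y+\mathbf U)$. The projection property of $\chi_0$ and the identity $E[Nr]=0$ give
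$$(\mathbf U+r^*)^\top r\ge(\mathbf U+r^*)^\top r^*=o_P(n).$$
Also $|r^*|^2/n\to\alpha_t^*s^2$, $|\mathbf H|^2/n\to\alpha$ and $\min|r|\ge c\sqrt n$. The comparison value is therefore at least $cn$ with probability tending to one, and so $\min_r|\mathbb Z^\top r|\ge cn$. A solution of (1) would give an $r$ with $|\mathbb Z^\top r|=y_i|Z_i|\le C\sqrt n$, a contradiction. ∎

### B.2 Proof of Proposition 2

**Step 1: the trace.** The identity $Q_t\operatorname{diag}(\hat w_t)Q_{t'}=Q_{t'}$ gives
$$\frac1n\sum_iQ_{t',ii}(1-\hat w_{ti}Q_{t,ii})=\frac1n\sum_{i\ne j}Q_{t,ij}\hat w_{tj}Q_{t',ji}.$$
Apply Lemmas 3 and 4 and (A4), and cancel the positive factor $E[(1-h_t)(1-h_{t'})]$. This yields
$$\varepsilon_t\varepsilon_{t'}\hat\kappa_{tt'}\to_P1/E[h_t(1-h_{t'})].\tag{A5}$$

**Step 2: reduction.** First let the coefficients $\bar\gamma,\gamma_0,\gamma_1$ be fixed. Put $v=\pi_0\pi_1$, $\xi_i=T_i-\pi_1$ and $\hat a_i=R_i-\bar\gamma-\gamma_0\hat f_{0i}-\gamma_1\hat f_{1i}$. Then
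$$\sqrt n(\hat\tau-\tau)=W_0+W,\quad W_0=\frac1{\sqrt n}\sum_i\{Y_i(1)-Y_i(0)-\tau\},\quad W=\frac1{\sqrt n}\sum_i\xi_i\hat a_i.\tag{A6}$$
Each $\hat a_i$ is bounded and does not depend on $T_i$. We repeatedly use $E[\xi_iH]=vE[D_iH]$. Define
$$\Gamma=\frac v{\sqrt n}\sum_i\hat a_iD_iW=\frac vn\sum_i\hat a_i^2+\Gamma',\qquad \Gamma'=\frac vn\sum_{i\ne j}\hat a_i\xi_jD_i\hat a_j.$$
Let $\Lambda=\gamma_0^2\Lambda_{00}+\gamma_1^2\Lambda_{11}-2\gamma_0\gamma_1\Lambda_{01}$. We claim that $\Gamma\to\Gamma_\infty=vEa^2+v^2\Lambda$ in $L^2$. Lemma 4 handles the first sum. Lemma 3(b,d) and (A5) give
$$E\Gamma'=v^2(n-1)E[D_2\hat a_1D_1\hat a_2]\to v^2\Lambda.$$

**Step 3: the second moment of $\Gamma'$.** Terms with two distinct indices contribute $n^{-1+o(1)}$. In a term with three distinct indices, the leading part is a sum of products $q_{t,ij}q_{t',il}$ multiplied by bounded functions of the records. By Lemma 3(d), these terms contribute $n^{-1/2+o(1)}$.

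The terms with four distinct indices contribute
$$\{1+o(1)\}\,n^2v^4\,E\big[D_2D_4(\hat a_1\,\hat a_3\,D_1\hat a_2\,D_3\hat a_4)\big].$$
In the discrete product rule, $D_2$ acts on $\hat a_1$, $\hat a_3$ or $D_3\hat a_4$, and $D_4$ acts on $\hat a_1$, $\hat a_3$ or $D_1\hat a_2$. Write $[ijl]$ for a monomial from Lemma 3(c). Up to $O_\prec(n^{-5/2})$, the nine terms have the following forms, with bounded coefficients depending only on the records and $\theta_I$.

| | $D_4$ on $\hat a_1$ | $D_4$ on $\hat a_3$ | $D_4$ on $D_1\hat a_2$ |
|---|---|---|---|
| $D_2$ on $\hat a_1$ | $[124]q_{12}q_{34}$ | $q_{12}^2q_{34}^2$ | $[124]q_{12}q_{34}$ |
| $D_2$ on $\hat a_3$ | $q_{12}q_{23}q_{34}q_{14}$ | $[234]q_{12}q_{34}$ | $[124]q_{23}q_{34}$ |
| $D_2$ on $D_3\hat a_4$ | $[234]q_{12}q_{14}$ | $[234]q_{12}q_{34}$ | $[124][234]$ |

In every entry except $q_{12}^2q_{34}^2$, some $i\in\{1,3\}$ occurs either once, or only in a product $q_{ij}q_{il}$ with $j\ne l$. Applying $E_i$ makes that entry $O_\prec(n^{-5/2})$.

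The remaining entry factors given $\mathcal G$ and contributes $v^4\Lambda^2+o(1)$. This proves the claim.

**Step 4: normality.** By Lemma 3(b,c),
$$E\Big(\sum_{j\ne i}\xi_jD_i\hat a_j\Big)^2=v\sum_{j\ne i}E(D_i\hat a_j)^2+v^2\sum_{j\ne l;\ j,l\ne i}E[D_lD_i\hat a_j\,D_jD_i\hat a_l]\le n^{o(1)}.$$
Hence $E(D_iW)^2\le n^{-1+o(1)}$. Fix $x_0$, and put $\Psi_n(x)=Ee^{\mathrm i(x_0W_0+xW)}$. A first-order expansion of $D_ie^{\mathrm ixW}$ gives, locally uniformly in $x$,
$$\Psi_n'(x)=-xE\big[\Gamma e^{\mathrm i(x_0W_0+xW)}\big]+O\Big(n^{-1/2}\sum_iE(D_iW)^2\Big)=-x\Gamma_\infty\Psi_n(x)+o(1).$$
Thus $\Psi_n(x)=\Psi_n(0)e^{-\Gamma_\infty x^2/2}+o(1)$. The classical central limit theorem for $W_0$ now gives the normal limit with variance (6). The variance itself converges because $EW^2=E\Gamma$ and $E[W_0W]=0$.

For JASA-cal, (A6) holds with estimated coefficients. These converge to the stated ones by Lemma 4, since $(1,f_0,f_1)$ has a nonsingular Gram matrix. Replacing them by their limits costs $o_P(1)$, because $n^{-1/2}\sum_i\xi_i(1,\hat f_{0i},\hat f_{1i})=O_P(1)$ by the fixed-coefficient case. Lemma 4 also gives $\hat\sigma^2\to_P\sigma_{\rm IF}^2$. ∎

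### B.3 Proof of Proposition 3

Fix an arm with $\alpha_t^*=\alpha^*$, and mark quantities at the threshold with a star. Put
$$\delta=\alpha^*-\alpha,\qquad\rho=|b-b^*|+|s-s^*|+\varepsilon,\qquad \ell=\operatorname{logit}\mu^*\ \text{ on }B.$$
Proposition 1 gives $\rho\to0$. We use three consequences of $\chi_\varepsilon(u)+\varepsilon\operatorname{logit}\chi_\varepsilon(u)=u$:

- The function $\chi_\varepsilon$ is 1-Lipschitz.
- For $0<u<1$, it lies between $u$ and $1/2$, so $|\chi_\varepsilon(u)-u|\le\varepsilon|\operatorname{logit}u|$.
- For $u\le0$ and $\varepsilon<1/e$, it is at most $\min\{e^{u/\varepsilon},\varepsilon\log(1/\varepsilon)\}$. The symmetric bound holds for $u\ge1$.

**Step 1: the complement of $B$.** There, $|N^*|$ is the distance from $y+U^*$ to $[0,1]$. The event $|U-U^*|>\rho^{3/4}/2$ has probability smaller than any power of $\rho$, so we may discard it.

If $|N^*|>\rho^{3/4}$, then $|\mu-\mu^*|\le\exp(-\rho^{-1/4}/2)$. The rest of $B^c$ has probability $O(\rho^{3/4})$, and on it $|\mu-\mu^*|=O(\rho^{3/4})$. Since $N^*=0$ on $B$,
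$$E[(\mu-\mu^*)^21_{B^c}]+E|N^*(\mu-\mu^*)|=O(\rho^{9/4}).\tag{A7}$$
Put $\Theta=r^*/s^*-r/s$. Applying (A2) with the critical solution as the unprimed one gives
$$\delta=\|\Theta\|^2+o(\rho^2).\tag{A8}$$

**Step 2: linearization.** Let $d_0=(s-s^*)/s^*$ and $d=b-b^*-d_0b^*$, so that $\rho\asymp|d|+|d_0|+\varepsilon$. We have $s\Theta=\mu-\mu^*+d_0r^*$. On $B$, where $r^*=-U^*$, this equals $V^\top d-\varepsilon\operatorname{logit}\mu$.

On $B$, the ratio $\varepsilon(\operatorname{logit}\mu-\ell)/\rho$ tends to zero pointwise. By the first two facts above, it is dominated by $C(|V|+|G|+|\ell|)$, which is square integrable. Together with (A7), this gives
$$s\Theta=1_B(V^\top d-\varepsilon\ell)+d_01_{B^c}r^*+o_{L^2}(\rho).\tag{A9}$$

By (3), $E[V\Theta]=0$ and $E[r^*\Theta]=s^*(\delta+\|\Theta\|^2)/2$. The latter is $O(\rho^2)$ by (A8) and (A9). Using $E[Vr^*]=0$, we obtain
$$\begin{pmatrix}E[VV^\top1_B]&-E[Vr^*1_B]\\E[r^*V^\top1_B]&E[r^{*2}1_{B^c}]\end{pmatrix}\begin{pmatrix}d\\d_0\end{pmatrix}=\varepsilon\begin{pmatrix}E[V\ell1_B]\\E[r^*\ell1_B]\end{pmatrix}+o(\rho).$$
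The symmetric part of this matrix is block diagonal and positive definite, so the matrix is invertible. The same system, with $\varepsilon=1$ and no error, defines $\Xi$. Thus $\Xi$ exists and is unique. It is nonzero because $\ell$ varies with $G$ on $B$.

It follows that $\rho\asymp\varepsilon$ and $s\Theta=\varepsilon\Xi+o_{L^2}(\varepsilon)$. By (A8),
$$\varepsilon\sim s^*\sqrt\delta/\|\Xi\|.\tag{A10}$$

**Step 3: the variance.** The density $\phi^{(\alpha)}$ of $y+U$ converges uniformly to the continuous positive density $\phi_t$. The substitution $x=\chi_\varepsilon(u)$ gives
$$E[h(1-h)]=\int_0^1\frac{\varepsilon\,\phi^{(\alpha)}(x+\varepsilon\operatorname{logit}x)}{x(1-x)+\varepsilon}\,dx\sim\{\phi_t(0)+\phi_t(1)\}\,\varepsilon\log\frac1\varepsilon.$$
Indeed, the integral outside $[\varepsilon,1-\varepsilon]$ is $O(\varepsilon)$, and inside this interval $\varepsilon\operatorname{logit}x\to0$ uniformly.

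Almost surely, $\dot f\to1\{0<U^*<1\}$. On that event, $\Delta^*=Y(t)(\pi_t^{-1}-1+U^*)$. Bounded convergence and (A10) now give
$$\Lambda_{tt}\sim\frac{K_t}{\sqrt\delta\,\log(1/\delta)},\qquad 0<K_t<\infty.$$

By Proposition 1(ii) and bounded convergence, $\gamma_0$, $\gamma_1$, $\sigma_{\rm IF}^2$ and $\Lambda_{01}$ have finite limits. So does $\Lambda_{t't'}$ if $\alpha_{t'}^*>\alpha^*$. Substitution in (6) completes the proof. ∎

### B.4 Proof of Corollary 1

The limiting coverage is $2\Phi(1.96\,\sigma_{\rm IF}/\sigma)-1$, and $\sigma_{\rm IF}$ stays bounded. This proves (i).

For (ii), choose $\alpha_j\uparrow\alpha^*$ with $\sigma(\alpha_j)\ge j^2$. With $p=\lfloor\alpha_jn\rfloor$, the probability that some equation is unsolvable or that $\sqrt n|\hat\tau-\tau|\le j$ is at most $2/j$ for all $n$ beyond some $n_j$. Take the $n_j$ increasing, and use $\alpha_j$ for $n_j\le n<n_{j+1}$. ∎

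### B.5 Proof of Proposition 4

Since $\sigma_{\rm IF}^2$ is bounded, it suffices to bound each $\Lambda_{tt'}$. Constants here are uniform over $[\alpha_0,\alpha^{\rm loo})$.

We have $\varrho=0$ and $\int F_t'=1$. Integrating first over $G_t$ gives $E[\dot f_t|\Delta_{1-t}|]\le Cs_{1-t}/s_t$. Since $E[h_0(1-h_1)]=\alpha$, it follows that $|\Lambda_{01}|\le C$.

For $\Lambda_{tt}$, condition on $T=t$, so that $\Delta=r$. Put
$$\lambda=1/\varepsilon,\qquad\nu=\lambda s,\qquad x=(1-2Y)\lambda U,\qquad\zeta=\operatorname{logit}|r|.$$
Then
$$x=\zeta+\lambda g(\zeta),\qquad h=\frac{\lambda g'(\zeta)}{1+\lambda g'(\zeta)},\qquad\dot f=\lambda g'(x),\qquad E[|r|\zeta]=0,$$
where the last identity is $E[Nr]=0$. Since $h\le\lambda|r|$, system (3) shows that $\lambda E|r|$, $\lambda$ and $\nu$ are all at least $c$.

Next, $|r|\ge\min\{\varepsilon x,1/2\}$, and $P(\varepsilon x\ge c|b|)\ge c$ because $0<m<1$. Since $\|r\|\le Cs$ and $b$ is bounded by Lemma 2, we get $|b|\le Cs$. Therefore $x/\nu$ has a bounded fourth moment. Its density is bounded above, and bounded below on each fixed compact interval.

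For $\lambda\ge16$, the event $\zeta>-1$ implies $x>\lambda/8$. Using $E[|r|\zeta]=0$ and $\zeta<x$,
$$\frac c\lambda\le E|r|\le E[|r|\zeta_-]+P(\zeta>-1)\le E\zeta_++P(\zeta>-1)\le\frac{C\nu^4}{\lambda^3}.$$
Thus $\lambda\le C\nu^2$ in all cases, and $\ell_\lambda=\log(3+\lambda)$ satisfies $\ell_\lambda\le C\sqrt\nu$.

Considering $\zeta\ge-\ell_\lambda$ and $\zeta<-\ell_\lambda$ separately shows that $\lambda|r|=x-\zeta\le|x|+\ell_\lambda$. Hence
$$E[\dot f|\Delta|]\le E[g'(x)(|x|+\ell_\lambda)]\le C\ell_\lambda/\nu.$$

For the denominator, consider $-\ell_\lambda-1\le\zeta\le-\ell_\lambda$. There $h(1-h)\ge c$. The corresponding values of $x$ form an interval of length at least one inside $[-C\nu,C\nu]$. Hence $E[h(1-h)]\ge c/\nu$, and
$$\Lambda_{tt}\le C\ell_\lambda^2/\nu\le C.\qquad∎$$
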